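# Identifiability of Sigma-Pi-Sigma Neural Networks with Arbitrary Connections

Claude

*Autonomous unpublished manuscript*

**Abstract** The analytic non-oscillating activation functions for which the product nodes of a Sigma-Pi-Sigma (Σ-Π-Σ) network can be linearly dependent, although no two hidden weight vectors are parallel, are determined. They are exactly the quotients of finite sums $\sum r_i(t)e^{p_i(t)}$ with real polynomials $r_i,p_i$. For a symmetric sigmoid, the same criterion decides whether such networks are determined by their input-output maps, and whether the batch gradient algorithm recovers them locally. The answer is positive for arctan and erf and negative for the logistic function, whose product layer can degenerate as far, in order of magnitude, as that of any sigmoid in the class.

**Keywords** Identifiability · Sigma-Pi-Sigma neural networks · Activation function · Batch gradient algorithm · Transseries

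**Mathematics Subject Classification (2020)** 68T07 · 39B22 · 12H05

## 1 Introduction

A Σ-Π-Σ network inserts a layer of product nodes (cf. [1]) between two summation layers. Zhang, Wu and Xiong [2] proved convergence of the batch gradient algorithm for these networks, for a general sigmoid and an arbitrary connection of the product layer. Their result on the convergence of the weights assumes finitely many stationary points. This raises the question of whether the weights and the connection are determined by the function that the network computes. They need not be, since

$$\tanh a+\tanh b-\tanh(a+b)=\tanh a\,\tanh b\,\tanh(a+b). \tag{1}$$

Thus a single product node can imitate three ordinary hidden nodes. We ask which activation functions admit an identity of this kind, with any number of nodes and any connection.

For networks without product nodes, identifiability has been studied in e.g. [3–5] for one hidden layer and in [6–9] for several. Identities such as (1) play no part there, and tanh is the standard example of an identifiable activation. Closest in analysis is Weierstrass's theorem: a meromorphic function with an algebraic addition theorem is rational, rational in an exponential, or elliptic (cf. [10]). It concerns the three arguments $a,b,a+b$. Related equations with few product terms are solved in [11,12]. To our knowledge, the question has not been considered for arbitrary connections.

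In this paper we answer it for all analytic non-oscillating activation functions. The exceptional functions are not confined to Weierstrass's list; $\tanh(t+t^3)$ is one of them. The proof turns an identity into a system of differential equations, and then moves the system to the field of transseries by a theorem of Aschenbrenner, van den Dries and van der Hoeven [13].

Section 2 describes the networks, their equivalence and their training. Section 3 states the main results. The proofs are collected in Sect. 4, which serves as an appendix.

## 2 Sigma-Pi-Sigma Neural Networks

### 2.1 Networks and Multilinear Polynomials

We use the model of [2], which has no thresholds, with a fixed input dimension $M\ge2$. The $N$ hidden summation nodes have weight vectors $w_1,\dots,w_N\in\mathbb R^M$ and produce

$$\zeta(\xi)=(g(w_1\cdot\xi),\dots,g(w_N\cdot\xi)),\qquad \xi\in\mathbb R^M.$$

The connection of the $Q$ product nodes is given by distinct sets $\Lambda_1,\dots,\Lambda_Q\subseteq\{1,\dots,N\}$. With outer weights $w_0\in\mathbb R^Q$, the output is

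$$y(W,\xi)=g\big(P(\zeta(\xi))\big),\qquad P(z)=\sum_{q=1}^Q w_{0,q}\prod_{n\in\Lambda_q}z_n, \tag{2}$$

where $W=(w_0,w_1,\dots,w_N)$. The polynomial $P$ is *multilinear*, that is, of degree at most one in each variable. Every multilinear polynomial arises in this way.

**Definition 1** The vectors $w_1,\dots,w_N$ are *admissible* if they are nonzero and no two are parallel. A network is *regular* if its hidden weight vectors are admissible and every $z_n$ occurs in $P$.

### 2.2 Equivalence of Networks

Suppose that $g-g(0)$ is odd. The output is unchanged if we replace $w_n$ by $-w_n$ and, in $P$, replace $z_n$ by $2g(0)-z_n$. Two networks are *equivalent* if their data $(w_1,\dots,w_N;P)$ differ by such sign changes and a renumbering of the hidden nodes. For odd $g$, equivalent networks have the same connection, up to renumbering and product nodes of weight zero.

### 2.3 Rank of the Product Layer

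Let $\rho(w_1,\dots,w_N)$ be the dimension of the space spanned by the $2^N$ functions

$$\prod_{n\in\Lambda}g(w_n\cdot\xi),\qquad \Lambda\subseteq\{1,\dots,N\}, \tag{3}$$

and let $\rho_g(N)$ be its minimum over admissible vectors. Then $\rho_g(N)=2^N$ means that the product nodes are linearly independent for every connection and all admissible weights.

### 2.4 Batch Gradient Learning Algorithm

Fix a connection and a target weight $W^*$. For inputs $\xi^1,\dots,\xi^J$, the error function and the algorithm are

$$E(W)=\frac12\sum_{j=1}^J\big(y(W,\xi^j)-y(W^*,\xi^j)\big)^2,\qquad W^{k+1}=W^k-\eta\nabla E(W^k). \tag{4}$$

**Definition 2** The target network is *recoverable* if, for some finite set of inputs and some $\eta>0$, the iteration (4) converges to $W^*$ from every $W^0$ in a neighborhood of $W^*$.

## 3 Main Results

We work with the following assumptions (B):

- (B1) $g$ is real analytic on $\mathbb R$ and not constant;
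- (B2) $g$ is non-oscillating: every real polynomial in finitely many of the functions $g^{(k)}(at)$, $k\ge0$, $a\in\mathbb R$, vanishes identically or has finitely many real zeros;
- (B3) $g$ is bounded and strictly increasing, and $g-g(0)$ is odd.

Assumption (B2) holds for every analytic $g$ definable in an o-minimal structure. By Wilkie's theorem on Pfaffian functions [14], this includes all the functions in Remark 1 below.

Let $\mathcal E$ be the ring of finite sums $\sum r_i(t)e^{p_i(t)}$, where $r_i,p_i$ are real polynomials. Let $\mathcal F$ be its field of quotients.

**Theorem 1** *Suppose that (B1) and (B2) hold.*

(i) *If $g\notin\mathcal F$, then $\rho_g(N)=2^N$ for all $N$.*

(ii) *If $g\in\mathcal F$, then $\rho_g(N)\le(N+1)^C$ for all $N$, where $C$ depends only on $g$.*

**Theorem 2** *Under (B1)–(B3), the following statements are equivalent:*

(i) *$g\notin\mathcal F$;*

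(ii) *any two regular networks with the same input-output map are equivalent, whatever their sizes and connections;*

(iii) *every regular network is recoverable.*

*When they hold, almost every choice of $J=2(Q+NM)+1$ inputs works in (iii), with every sufficiently small $\eta$.*

**Theorem 3** *There are absolute constants $c,C>0$ with the following properties.*

(i) *If $g$ satisfies (B1) and (B2) and is not rational, then $\rho_g(N)\ge cN^3$. In particular this holds under (B1)–(B3).*

(ii) *For the logistic function and for tanh, $\rho(w_1,\dots,w_N)$ is the number of distinct subset sums of $w_1,\dots,w_N$, and $\rho_g(N)\le CN^3$.*

**Remark 1** The logistic function, tanh, SiLU, Mish and the usual tanh approximation of GELU belong to $\mathcal F$. The functions arctan, $t/\sqrt{1+t^2}$ and softplus do not, because they are not meromorphic on $\mathbb C$. Neither do erf and the exact GELU, because they are not elementary (cf. [15]).

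**Remark 2** Assumption (B2) cannot be dropped. The function $g(t)=\tanh t+\frac14\sin t\,\operatorname{sech}^2t$ satisfies (B1) and (B3). It is not in $\mathcal F$, since $g-\tanh$ has infinitely many real zeros. Yet the proof of Theorem 1(ii) applies to it with complex polynomials. We do not classify oscillating activation functions.

## 4 Appendix

Five lemmas come first, followed by the proofs of the theorems. The first lemma uses Poincaré's device of continuing a function through a multiplication formula. Complex continuation also underlies [4,6,7].

**Lemma 1** *Assume (B1). Let $w_1,\dots,w_N$ be nonzero, with $w_m\ne\pm w_n$ for $m\neq n$. If $P(\zeta(\xi))\equiv0$ for a nonzero multilinear $P$, then $g$ extends to a meromorphic function of finite order on $\mathbb C$.*

*Proof* Choose such a $P$ with the fewest variables, and discard the nodes that do not occur in it. Let $w_1$ be a longest remaining vector, and write $P=z_1A+B$ with $A,B$ free of $z_1$. By minimality and analyticity, $A(\zeta(\xi))\neq0$ on a dense set.

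For $n\ne1$ we have $|w_n\cdot w_1|<\|w_1\|^2$. Hence there are $u$ near $w_1$ and $\lambda\in(0,1)$ such that $A(\zeta(u))\neq0$ and the numbers $\lambda_n=(w_n\cdot u)/(w_1\cdot u)$, $n\neq1$, satisfy $|\lambda_n|\le\lambda$. On the line $\mathbb Ru$ the identity reads

$$g(t)=-\frac{B(g(\lambda_2t),\dots,g(\lambda_Nt))}{A(g(\lambda_2t),\dots,g(\lambda_Nt))}, \tag{5}$$

and the denominator is not identically zero. If $g$ is meromorphic for $|t|<R$, then (5) continues it to $|t|<R/\lambda$. So it continues to $\mathbb C$.

By (5) and the elementary rules for the Nevanlinna characteristic [16], $T(r,g)\le CT(\lambda r,g)+C$ for some constant $C$. Iterating gives $T(r,g)=O(r^d)$ for some $d$. □

We next recall some properties of the ordered differential field $\mathbb T$ of transseries in $t$ [17, Appendix A].

- Its elements are real series in an ordered group $\mathfrak M$ of monomials. Their supports are *well-based*, that is, contain no infinite increasing sequence. A subseries of a transseries is a transseries. The relations $\preceq$ and $\prec$ compare largest monomials.
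- The monomials are the elements $e^L$ such that all monomials of $L$ are $\succ1$. They are constructed in stages, each having the form $\ell_k^re^{L_1}$. Here $r\in\mathbb R$, $\ell_k$ is the $k$-fold iterated logarithm of $t$, and the monomials of $L_1$, if any, come from an earlier stage.
- Differentiation acts termwise, and the constants are the real numbers. If $a\preceq b$ and the largest monomial of $b$ is not $1$, then $a'\preceq b'$.

Fix an integer $d\ge1$, and consider the convex subgroups

$$\mathfrak M_0=\{\mathfrak m:\log\mathfrak m\preceq\log t\},\qquad \mathfrak M_1=\{\mathfrak m:\log\mathfrak m\preceq t^d\}.$$

Thus $\mathfrak M_0$ consists of the monomials lying between two powers of $t$. Let $\mathbb T_i$ be the ring of transseries supported in $\mathfrak M_i$. If $\mathfrak m\in\mathfrak M_1$, then $\log\mathfrak m\in\mathbb T_0$, because its monomials lie between $1$ and $t^d$. Moreover,

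$$a\in\mathbb T_0\quad\Longrightarrow\quad a'\in\mathbb T_0,\quad a'\preceq a/t. \tag{6}$$

It suffices to check (6) for a monomial $\mathfrak m=\ell_k^re^{L_1}\in\mathfrak M_0$. We have $L_1=\log\mathfrak m-r\ell_{k+1}\in\mathbb T_0$. By induction on the stage, $\mathfrak m'/\mathfrak m=r/(\ell_0\cdots\ell_k)+L_1'$ lies in $\mathbb T_0$. Also $\mathfrak m'/\mathfrak m=(\log\mathfrak m)'\preceq1/t$. This proves (6), and it follows that $\mathbb T_1$ is closed under differentiation too.

For $c\in\mathbb R$, define the formal shift

$$S_cY=\sum_{k\ge0}Y^{(k)}\frac{(cx)^k}{k!}.$$

It is a ring homomorphism. We regard $\mathcal E$ as a subring of $\mathbb R[[x]]$ by Taylor expansion at $0$.

**Lemma 2** *Let $\Psi_1,\dots,\Psi_s\in\mathbb T[[x]]$ be polynomials, with coefficients in $\mathcal E$, in finitely many series $S_cY$ with $c\in\mathbb R$ and $Y\in\mathbb T_1$. Suppose that $\Psi_1\ne0$ and $\sum f_i\Psi_i=0$, where $f_i\in\mathbb R[[x]]$. Then $\sum e_if_i=0$ for some $e_i\in\mathcal E$ with $e_1\ne0$.*

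*Proof* For a ring $R$, write $R((\mathfrak M_0))$ for the ring of well-based series with coefficients in $R$. Put

$$K=\mathbb R((\mathfrak M_0)),\qquad \mathcal B=\mathbb R[[x]]((\mathfrak M_0)),\qquad \mathcal B_{\mathcal E}=\mathcal E((\mathfrak M_0)).$$

Collecting powers of $x$ embeds $\mathcal B$ in the integral domain $K[[x]]$. Let $\mathcal U$ be the additive group of series in $\mathcal B$ whose coefficients lie in $x\mathbb R[x]$ and whose monomials are all $\succ1$. For $U\in\mathcal U$, the exponential $e^U$ is defined in $K[[x]]$.

*Step 1: the $e^U$, $U\in\mathcal U$, are linearly independent over $\mathcal B$.* Otherwise take a shortest relation $\sum_{i=1}^mA_ie^{U_i}=0$, with nonzero $A_i$ and distinct $U_i$. Then $m\ge2$, and we may assume $U_1=0$. Apply $\partial=d/dx$ and eliminate the first term:

$$\sum_{i=2}^m\big(A_1\partial A_i-A_i\partial A_1+A_1A_i\partial U_i\big)e^{U_i}=0.$$

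The largest monomial is multiplicative on $\mathcal B$, and $\partial$ does not increase it. The largest monomial of $\partial U_i$ is $\succ1$. Hence the last term in each bracket dominates the other two, and no bracket is zero. This contradicts minimality.

*Step 2: shifts of elements of $\mathbb T_0$.* Let $a\in\mathbb T_0$. By (6), $a^{(k)}\preceq at^{-k}$. So, for each $\mathfrak m\in\mathfrak M_0$, only finitely many $a^{(k)}$ contain a monomial $\succeq\mathfrak m$. It follows that $S_ca\in\mathbb R[x]((\mathfrak M_0))$.

For $L\in\mathbb T_0$, split

$$S_cL-L=U+p(x)+\varepsilon$$

into the parts with monomials $\succ1$, equal to $1$, and $\prec1$. Then $U\in\mathcal U$ and $p\in x\mathbb R[x]$. By Neumann's lemma, the supports of the powers $\varepsilon^k$ have well-based union, and each monomial occurs in only finitely many of them. Hence $e^\varepsilon\in\mathbb R[x]((\mathfrak M_0))$. Therefore both $S_ca$ and $\exp(S_cL-L)$ belong to the ring

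$$\mathcal C=\sum_{U\in\mathcal U}\mathcal B_{\mathcal E}\,e^U\qquad\text{(finite sums)}.$$

*Step 3: extraction of a coefficient.* For $\mathfrak m\in\mathfrak M_1$, split $\log\mathfrak m$ into its terms $\preceq\log t$ and its terms $\succ\log t$. This gives a direct product $\mathfrak M_1=\mathfrak M_0\times\mathfrak N$. Since $\mathfrak M_0$ is convex, $\mathbb R((\mathfrak M_1))=K((\mathfrak N))$.

Write $Y\in\mathbb T_1$ as $\sum_{\mathfrak n\in\mathfrak N}a_{\mathfrak n}\mathfrak n$ with $a_{\mathfrak n}\in\mathbb T_0$, and put $L_{\mathfrak n}=\log\mathfrak n\in\mathbb T_0$. Termwise differentiation and Step 2 give

$$S_cY=\sum_{\mathfrak n}S_c(a_{\mathfrak n})\exp(S_cL_{\mathfrak n}-L_{\mathfrak n})\,\mathfrak n\ \in\ \mathcal C((\mathfrak N)).$$

So every $\Psi_i$ lies in $\mathcal C((\mathfrak N))$, which is a subring of $K((\mathfrak N))[[x]]$.

Choose $\mathfrak n$ whose coefficient in $\Psi_1$ is nonzero, and let $\sum_UA_{i,U}e^U$, with $A_{i,U}\in\mathcal B_{\mathcal E}$, be its coefficient in $\Psi_i$. By Step 1, $\sum_if_iA_{i,U}=0$ for every $U$. Choose $U$ with $A_{1,U}\ne0$, and a monomial $\mathfrak m$ occurring in $A_{1,U}$. The coefficients $e_i$ of $\mathfrak m$ in $A_{i,U}$ are as required. □

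Let $\mathcal A$ be the real algebra generated by the functions $e(v\cdot\xi)$ with $e\in\mathcal E$ and $v\in\mathbb R^M$. For $w\neq0$, let $\mathcal R(w)$ be the algebra generated by $\mathcal A$ and the functions $g(v\cdot\xi)$ with $v\notin\mathbb Rw$.

**Lemma 3** *Assume (B1) and (B2), and let $g$ be meromorphic of finite order on $\mathbb C$. Let $f_1,\dots,f_s$ be real analytic on $\mathbb R$, and let $\Psi_1,\dots,\Psi_s\in\mathcal R(w)$ with $\Psi_1\not\equiv0$. If*

$$\sum_{i=1}^sf_i(w\cdot\xi)\Psi_i(\xi)\equiv0,$$

*then $\sum e_if_i=0$ for some $e_i\in\mathcal E$ with $e_1\ne0$.*

*Proof* *Step 1: differential equations.* Choose $u$ with $w\cdot u=1$ such that $\Psi_1\not\equiv0$ on $\mathbb Ru$. Choose $u'\perp w$ such that $v\cdot u'\ne0$ for each of the finitely many $v\notin\mathbb Rw$ that occur. Substitute $\xi=xu+tu'$, so that $w\cdot\xi=x$. Then

$$\Psi_i=P_i\big(x;\varphi_1(t+c_1x),\dots,\varphi_m(t+c_mx)\big).$$

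Here $P_i$ is a polynomial whose coefficients are elements of $\mathcal E$ in the variable $x$. Each $\varphi_j(t)$ is in $\mathcal E$ or has the form $g(at)$.

For differential indeterminates $Y=(Y_1,\dots,Y_m)$, put

$$\widehat\Psi_i(Y)=P_i(x;S_{c_1}Y_1,\dots,S_{c_m}Y_m),\qquad \sum_if_i(x)\widehat\Psi_i(Y)=\sum_{k\ge0}F_k(Y)x^k.$$

The $F_k$ are differential polynomials over $\mathbb R$. Since $\widehat\Psi_i(\varphi)$ is the Taylor series of $\Psi_i$ in $x$, we have $F_k(\varphi)=0$ for all $k$. By analyticity, some coefficient $G$ of $\widehat\Psi_1$ satisfies $G(\varphi)\not\equiv0$.

By the Ritt–Raudenbush basis theorem [18], there is $k_0$ such that $F_0=\dots=F_{k_0}=0$ implies $F_k=0$ for all $k$, in every differential field extension of $\mathbb R$.

*Step 2: growth.* By (B2), the germs at $+\infty$ of the functions $g^{(k)}(at)$ generate a Hardy field, that is, a field of germs closed under differentiation. It extends to a Hardy field $H$ containing $\mathcal E$, since constants, antiderivatives and exponentials can always be adjoined (cf. [13, Introduction]).

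Let $h$ be one of $\varphi_1,\dots,\varphi_m,1/G(\varphi)$. It is meromorphic of finite order, hence a quotient of two entire functions of finite order. By Hadamard's minimum modulus theorem, $|h(t)|\le e^{t^d}$ along a sequence $t\to+\infty$, provided the integer $d$ is large enough. The germ $e^{2t^d}-h^2\in H$ has eventually constant sign, so the bound holds for all large $t$. Consequently the system

$$F_k(Y)=0\ \ (k\le k_0),\qquad Z'=d\,t^{d-1}Z,\qquad Y_j^2\le Z^2\ \ (j\le m),\qquad 1\le Z^2G(Y)^2 \tag{7}$$

has the solution $Y=\varphi$, $Z=e^{t^d}$ in $H$.

*Step 3: transfer.* By [13, Corollary 7], a finite system of equations and inequalities between differential polynomials over $\mathbb R(t)$ has a solution in $\mathbb T$ if and only if it has one in some Hardy field containing $\mathbb R(t)$. Let $(Y,Z)$ solve (7) in $\mathbb T$. Then $Z$ is a nonzero real multiple of $e^{t^d}$, so $Y_j\preceq e^{t^d}$ and $G(Y)\succeq e^{-t^d}$. Put

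$$\mathcal O=\{a\in\mathbb T:a\preceq e^{kt^d}\text{ for some }k\geq1\},\qquad I=\{a\in\mathbb T:a\preceq e^{-kt^d}\text{ for all }k\geq1\}.$$

Then $\mathcal O=\mathbb T_1\oplus I$, both summands are closed under differentiation, and $I$ is an ideal of $\mathcal O$. The projection $\pi:\mathcal O\to\mathbb T_1$ is thus a homomorphism of differential $\mathbb R$-algebras.

Hence $F_k(\pi Y)=0$ for all $k$. Also $G(\pi Y)\neq0$, because $G(Y)\notin I$. Lemma 2, applied to the series $\widehat\Psi_i(\pi Y)$, gives $\sum e_if_i=0$ as Taylor series, with $e_1\neq0$. By analyticity this holds on $\mathbb R$. □

**Lemma 4** *Let $g$ be as in Lemma 3, with $g\notin\mathcal F$, and let $w_1,\dots,w_N$ be admissible. A multilinear polynomial with coefficients in $\mathcal A$ that vanishes identically at $z=\zeta(\xi)$ is zero.*

*Proof* Take a counterexample with the fewest variables. Some variable occurs in it, say $z_1$, so it has the form $z_1A+B$ with $A\ne0$. After substituting $z=\zeta(\xi)$, both $A$ and $B$ lie in $\mathcal R(w_1)$, and $A\not\equiv0$ by minimality. Lemma 3 with $(f_1,f_2)=(g,1)$ gives $g\in\mathcal F$, a contradiction. □

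Bounds of the next kind, in every dimension, are due to Carpenter, Defant and Kravitz [19]. We prove the case we need by the translation method of Erdős, Heilbronn and Olson.

**Lemma 5** *Any $N$ nonzero, pairwise non-parallel vectors in a real vector space have at least $cN^3$ distinct subset sums, where $c>0$ is absolute.*

*Proof* By a generic projection we may work in $\mathbb R^2$. We may also assume $N\ge8$. Let $S\subset\mathbb R^2$ be finite, and let $V$ consist of $m$ of the vectors, where $2\le m\le|S|$. The function $\lambda(b)=|(S+b)\setminus S|$ is subadditive.

Choose $u,v\in V$ with $|\det(u,v)|$ maximal. By Cramer's rule, every $a\in V$ has coordinates in $[-1,1]$ in the basis $u,v$. Put $k=\lceil\sqrt{2|S|/m}\,\rceil\le\frac52\sqrt{|S|/m}$. The $k^2m\ge2|S|$ points

$$b=3iu+3jv+a,\qquad 0\le i,j<k,\quad a\in V,$$

are distinct. Since $\sum_b|(S+b)\cap S|\le|S|^2$, one of them has $\lambda(b)\ge|S|/2$. That point is a sum of at most $6k$ elements of $V$. So some $a\in V$ has $\lambda(a)\ge\sqrt{m|S|}/30$, which implies

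$$\sqrt{|S\cup(S+a)|}\ge\sqrt{|S|}+\sqrt m/61. \tag{8}$$

Start with the set $S$ of subset sums of $\lceil N/2\rceil$ of the vectors, which has more than $N/2$ elements. Add $\lfloor N/4\rfloor$ further vectors one at a time, applying (8) with $V$ the set of unused vectors. At each step $N/4\le m\le|S|$. At the end, $\sqrt{|S|}\ge\lfloor N/4\rfloor\sqrt N/122$. □

*Proof to Theorem 1* (i) A linear dependence among the functions (3) makes $g$ meromorphic of finite order by Lemma 1, and then contradicts Lemma 4.

(ii) Write $g=A/B$ with $A,B\in\mathcal E$. Let $p_1,\dots,p_s$ be the exponents occurring in $A$ and $B$, and let $D$ bound the degrees of all the polynomials occurring in them. Take $w_n=(1,n,0,\dots,0)$. After multiplication by $\prod_nB(w_n\cdot\xi)$, each function (3) is a linear combination of the functions

$$\xi_1^i\xi_2^je^{h(\xi)},\qquad i+j\le DN,\quad h(\xi)=\sum_{n=1}^Np_{\nu_n}(\xi_1+n\xi_2),\quad 1\le\nu_n\le s.$$

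The polynomial $h$ has degree at most $D$. Each of its coefficients is a combination of the finitely many coefficients of $p_1,\dots,p_s$, with integer multipliers between $0$ and $2^DN^{D+1}$. Hence the number of these functions is bounded by a power of $N+1$. □

*Proof to Theorem 2* We begin with (i)$\Rightarrow$(ii). Mark the second network by tildes. Since $g$ is injective,

$$P(\zeta(\xi))=\widetilde P(\widetilde\zeta(\xi)),\qquad \xi\in\mathbb R^M. \tag{9}$$

By subtracting $g(0)$ from $g$ and shifting the variables of $P$ and $\widetilde P$, we may assume in (9) that $g$ is odd. By sign changes, we may put the hidden weight vectors of both networks in one open half-space.

Regard $P-\widetilde P$ as a polynomial with one variable for each distinct weight vector. If it is zero, the networks are equivalent, because they are regular. Suppose it is not zero. Then $g$ is meromorphic of finite order by Lemma 1, so Lemmas 3 and 4 apply. We derive a contradiction, writing $\partial_n=\partial/\partial z_n$.

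*Step 1: the directions agree.* Suppose that $w_n$ is parallel to no $\widetilde w_m$. Then (9) has the form $g(w_n\cdot\xi)\Psi_1+\Psi_2=0$ with $\Psi_1,\Psi_2\in\mathcal R(w_n)$. Here $\Psi_1=(\partial_nP)(\zeta)\not\equiv0$ by Lemma 4. Lemma 3 gives $g\in\mathcal F$, which is false.

The same holds with the networks exchanged. So they have the same number of hidden nodes, and after renumbering, $\widetilde w_n=a_nw_n$ with $a_n>0$. By Lemma 4 the $a_n$ are not all equal to $1$. Say $a=a_1\ne1$.

*Step 2: corresponding nodes are affinely related over $\mathcal F$.* Apply Lemma 3 to (9), with $w=w_n$, $(f_1,f_2,f_3)=(g(a_nt),g(t),1)$ and $\Psi_1=(\partial_n\widetilde P)(\widetilde\zeta)\not\equiv0$. We obtain

$$g(a_nt)=\alpha_n(t)g(t)+\beta_n(t),\qquad \alpha_n,\beta_n\in\mathcal F. \tag{10}$$

Since $g\notin\mathcal F$, we have $\alpha_n\neq0$. Adding (10) at $t$ and at $-t$ gives $(\alpha_n(t)-\alpha_n(-t))g(t)\in\mathcal F$. Hence $\alpha_n$ is even.

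*Step 3: the form of $\alpha_1$ and $\beta_1$.* Put $t_n=w_n\cdot\xi$. Insert (10) in (9), clear denominators and use Lemma 4. This gives

$$P(z)=\widetilde P\big(\alpha_1(t_1)z_1+\beta_1(t_1),\dots,\alpha_N(t_N)z_N+\beta_N(t_N)\big) \tag{11}$$

for all $z$, and all $\xi$ in a dense open set on which the $\alpha_n(t_n)$ are nonzero.

Set $p_n=\alpha_n'/\alpha_n$ and $q_n=\beta_n'/\alpha_n$. Differentiate (11) with respect to $\xi$ in the direction $w_1$, and use the derivatives of (11) in $z_n$ to eliminate $\partial_n\widetilde P$. The result is

$$\sum_{n=1}^N(w_n\cdot w_1)\big(p_n(t_n)z_n+q_n(t_n)\big)\partial_nP(z)=0.$$

Now use the classical elimination for ridge functions (cf. [20]). For each $n\ge2$, differentiate in a direction orthogonal to $w_n$ but not to $w_1$. What remains is

$$\big(p_1^{(N-1)}(t_1)z_1+q_1^{(N-1)}(t_1)\big)\partial_1P(z)=0.$$

As $\partial_1P\ne0$, both $p_1$ and $q_1$ are polynomials. Therefore

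$$\alpha_1=\kappa e^h,\qquad \beta_1'=\kappa q_1e^h,$$

where $\kappa\ne0$ is a constant and $h$ is an even polynomial with $h(0)=0$.

*Step 4: the contradiction.* Suppose $h=0$. Then $\beta_1$ is a polynomial. By (10), the Taylor coefficients $g_k$ of $g$ satisfy $(a^k-\kappa)g_k=0$ for all large $k$. Since $a>0$ and $a\neq1$, this makes $g$ a polynomial, which is false.

Suppose $h\ne0$. Liouville's theorem [15] states that an elementary antiderivative of a rational function times $e^h$ has the form $b+re^h$, with $b$ constant and $r$ rational. This applies to $\beta_1$, and we may take $b$ and $r$ real. Then (10) becomes

$$g(at)-b=e^{h(t)}\big(\kappa g(t)+r(t)\big).$$

Being even, $h$ has the same infinite limit at both ends of the real line. If this limit is $-\infty$, then $g(+\infty)=g(-\infty)=b$, contrary to (B3). If it is $+\infty$, then $r(t)\to-\kappa g(\pm\infty)$ as $t\to\pm\infty$. A rational function cannot have two different finite limits at $\pm\infty$. This proves (ii).

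Next we prove (ii)$\Rightarrow$(iii), together with the last assertion. We use the following theorem of Sontag [21, Theorem 2], which is also applied to tanh networks in [9]. For an analytic response with $r$ real parameters, almost every set of $2r+1$ inputs distinguishes any two parameter values that some input distinguishes. For such inputs, $E(W)=0$ exactly when $W$ and $W^*$ give the same input-output map.

Regularity is an open condition, and only finitely many $W$ are equivalent to $W^*$. By (ii), $W^*$ is therefore an isolated zero of $E$. The Łojasiewicz inequality $E^\theta\le C\|\nabla E\|$, valid near $W^*$ for some $\theta\in(0,1)$, shows that it is an isolated stationary point.

Let $B$ be a closed ball of radius $2\delta$ about $W^*$ containing no other stationary point. Let $\mu>0$ be the minimum of $E$ on $\{\delta\le\|W-W^*\|\le2\delta\}$, and put

$$\Omega=\{W:\|W-W^*\|<\delta,\ E(W)<\mu\}.$$

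Take $\eta$ so small that $\eta\|\nabla E\|\le\delta$ and $\eta\|\nabla^2E\|\le1$ on $B$. If $W^k\in\Omega$, then $W^{k+1}\in B$ and

$$E(W^{k+1})\le E(W^k)-\tfrac\eta2\|\nabla E(W^k)\|^2,$$

so $W^{k+1}\in\Omega$. Summing these inequalities gives $\nabla E(W^k)\to0$. Thus $W^*$ is the only accumulation point, and $W^k\to W^*$ whenever $W^0\in\Omega$.

Finally we prove (iii)$\Rightarrow$(i). Let $g\in\mathcal F$. By Theorem 1(ii), for large $N$ there are admissible weights and a nonzero multilinear $\Phi$ with $\Phi(\zeta(\xi))\equiv0$. Take any regular target with these hidden weights and all $2^N$ product nodes, and let $P$ be its polynomial. The polynomials $P+s\Phi$, $s\in\mathbb R$, give a line of zeros of $E$ through $W^*$, whatever the inputs are. Every point of this line is fixed by (4), so the target is not recoverable. □

*Proof to Theorem 3* (i) By Theorem 1 we may assume $g=A/B$ with $A,B\in\mathcal E$. The functions $e^{h(\xi)}$, with $h$ a real polynomial and $h(0)=0$, are linearly independent over the field $\mathbb R(\xi)$ of rational functions. This is seen by comparing growth on a generic line through the origin. Order these exponents $h$ totally, compatibly with addition.

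Since $g$ is not rational, $A(w_n\cdot\xi)$ and $B(w_n\cdot\xi)$ span a two-dimensional space over $\mathbb R(\xi)$. By Gaussian elimination, this space has a basis with distinct largest exponents $p_n(w_n\cdot\xi)$ and $q_n(w_n\cdot\xi)$. Choosing one basis element for each $n$ and multiplying, we obtain products with largest exponents

$$\sum_{n=1}^Nq_n(w_n\cdot\xi)+\sum_{n\in\Lambda}(p_n-q_n)(w_n\cdot\xi),\qquad\Lambda\subseteq\{1,\dots,N\}.$$

The polynomials $(p_n-q_n)(w_n\cdot\xi)$ are nonconstant, and they are pairwise non-parallel by admissibility. By Lemma 5, at least $cN^3$ of the products have distinct largest exponents, and so are linearly independent over $\mathbb R(\xi)$. After division by $\prod_nB(w_n\cdot\xi)$, they lie in the $\mathbb R(\xi)$-span of the functions (3). That span has dimension at most $\rho(w_1,\dots,w_N)$.

(ii) For the logistic function, $1$ and $g(t)$ span the same space as $1/(1+e^t)$ and $e^t/(1+e^t)$. Hence the functions (3) span the same space as

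$$\frac{\exp\big(\sum_{n\in\Lambda}w_n\cdot\xi\big)}{\prod_{n=1}^N(1+e^{w_n\cdot\xi})},\qquad\Lambda\subseteq\{1,\dots,N\}.$$

Its dimension is the number of distinct subset sums. For tanh, replace $t$ by $2t$.

A positive proportion of the integer points in $[1,K]^2$ have coprime coordinates, and no two such points are parallel. So we can choose $N$ admissible integer vectors there with $K=O(\sqrt N)$. They have at most $(NK+1)^2=O(N^3)$ subset sums. □

## References

1. Rumelhart DE, McClelland JL (1986) Parallel distributed processing. MIT Press, Cambridge
2. Zhang C, Wu W, Xiong Y (2007) Convergence analysis of batch gradient algorithm for three classes of Sigma-Pi neural networks. Neural Process Lett 26:177–189
3. Sussmann HJ (1992) Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks 5:589–593
4. Albertini F, Sontag ED, Maillot V (1993) Uniqueness of weights for neural networks. In: Artificial neural networks for speech and vision. Chapman and Hall, London
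5. Kůrková V, Kainen PC (1994) Functionally equivalent feedforward neural networks. Neural Comput 6:543–558
6. Fefferman C (1994) Reconstructing a neural net from its output. Rev Mat Iberoamericana 10:507–555
7. Vlačić V, Bölcskei H (2021) Affine symmetries and neural network identifiability. Adv Math 376:107485
8. Kohn K, Marchetti GL, Massarenti A, Mella M (2026) Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113
9. Grohs P, Trödler M (2026) Full rank and stable sampling of tanh networks. arXiv:2611.25867
10. Hancock H (1910) Lectures on the theory of elliptic functions. Wiley, New York
11. Bonk M (1997) The addition formula for theta functions. Aequationes Math 53:54–72
12. Illarionov AA (2016) Functional equations and Weierstrass sigma-functions. Funktsional Anal i Prilozhen 50(4):43–54
13. Aschenbrenner M, van den Dries L, van der Hoeven J (2026) The theory of maximal Hardy fields. arXiv:2408.05232, version of November 2026
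14. Wilkie AJ (1999) A theorem of the complement and some new o-minimal structures. Selecta Math 5:397–421
15. Rosenlicht M (1972) Integration in finite terms. Amer Math Monthly 79:963–972
16. Hayman WK (1964) Meromorphic functions. Clarendon Press, Oxford
17. Aschenbrenner M, van den Dries L, van der Hoeven J (2017) Asymptotic differential algebra and model theory of transseries. Princeton University Press, Princeton
18. Kaplansky I (1957) An introduction to differential algebra. Hermann, Paris
19. Carpenter R, Defant C, Kravitz N (2026) Sets with few subset sums. arXiv:2605.05498
20. Pinkus A (2015) Ridge functions. Cambridge University Press, Cambridge
21. Sontag ED (2002) For differential equations with r parameters, 2r+1 experiments are enough for identification. J Nonlinear Sci 12:553–583; arXiv:math/0111135
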